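# A Sharp Comparison of Stochastic and Robust Control for Uncertain Linear Systems with Convex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic predictive control is adopted because it is less conservative than robust control. This paper determines how large that advantage can be. We consider linear systems that depend affinely on a sub-Gaussian parameter vector, which perturbs at most $d$ state directions per step. The cost is the square of a nonnegative convex function of the trajectory over $T$ steps. We compare the optimal expected cost under i.i.d. Gaussian parameters, with amplitude inflated by a factor $\kappa$, with the optimal worst-case cost over the best convex confidence set of probability $1-\epsilon$. Nonlinear feedback is allowed on both sides.

Put $s=T/\kappa^2$ and $L=\ln(T/\epsilon)$. For $s\le 1/24$, $T\ge2$ and $\epsilon\le1/4$, the logarithm of the largest possible cost ratio is of order $sL+s^2d$. If $T\to\infty$ while $sL\to\alpha$ and $s^2d\to\beta$, this ratio tends to $e^{2\alpha+\beta/2}$. The required inflation therefore grows as the fourth root of $d$ and does not otherwise depend on the number of parameters. The proof converts any stochastic policy with square-integrable trajectories into a robust one. The new policy retains hard convex constraints and remains valid for constant or arbitrarily correlated parameters. Given a stability margin, the construction also yields a robust control invariant set within slightly enlarged constraints. The results establish existence, and no efficient algorithm is claimed.

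**Index Terms.** Stochastic Model Predictive Control; Robust Control; Multiplicative Uncertainty; Confidence Sets; Recursive Feasibility.

## I. Introduction

Model predictive control (MPC) treats uncertainty in two main ways [3]. Robust MPC protects against every sequence of parameters in a given set. Stochastic MPC (SMPC) assigns the parameters a distribution and optimizes an expectation. The second choice promises better performance, and experiments support the promise. In the spacecraft docking tests of Mammarella *et al.* [1], an offline-sampling SMPC scheme, which extends [2], used about one third of the fuel required by a tube-based robust controller.

This finding raises two questions. The first is how much of such an advantage is intrinsic, that is, how much remains when the robust designer may choose both the feedback law and the confidence set optimally.

The second concerns the model. The guarantees of [1] assume that the parameters are drawn independently at each step. Yet they represent quantities such as mass and linearization errors, which persist. A persistent parameter becomes correlated with the state, and the guarantees then no longer apply.

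A single comparison theorem answers both questions, because a robust guarantee does not depend on how the parameters are related across time.

### A. A Comparison Principle for Stochastic and Robust Design

Links between the two approaches are best understood for stability under linear feedback. Bernstein [4] derived robust stability from mean-square stability of a shifted system. Gravell *et al.* [5] gave discrete-time counterparts. For a box of $p$ parameters and a fixed margin, their auxiliary system inflates the variance by a factor of order $p$. The related estimate of the joint spectral radius of $p$ matrices loses a factor $\sqrt p$ [6], [7].

In optimization, gaps between robust and stochastic solutions have been bounded for nonnegative right-hand-side uncertainty [8]. Robust design over a confidence set is also a standard route to chance constraints [9]. Stochastic control with temporally correlated noise was recently studied in [10]. We are not aware of a sharp comparison that covers multiplicative uncertainty, convex constraints and nonlinear policies.

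We prove that the inflation
$$\kappa\asymp\sqrt T\,\Big(d^{1/4}+\sqrt{\ln(T/\epsilon)}\Big)$$
is sufficient, and in the worst case necessary, for the robust cost to be at most twice the stochastic one. Here $d$ is at most the state dimension and at most $p$. By contrast, a confidence set chosen without regard to the system can require $\kappa$ of order $\sqrt{Tp}$, even when $d=1$. The fourth root is an effect of multiplicative uncertainty: for additive Gaussian disturbances we give a bound free of all dimensions.

The proof borrows several ideas. The fourth root comes from a second-moment calculation of the kind introduced by Ingster for signal detection [11]. To handle directions selected by feedback, we follow a posterior distribution along a Gaussian observation process, as in stochastic localization [12], and bound its mean by its relative entropy, as in [13]. The confidence set comes from a measure version of the classical maximal matching argument, related to the duality in [14]. Forming controllers from convex combinations of trajectories goes back at least to [15].

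### B. Recursive Feasibility

The scheme in [1] obtains recursive feasibility from a first-step constraint. This requires a robust control invariant set, computed from a known polytope containing all parameter values. We show that a stochastic design with inflated noise and a stability margin already implies the existence of such a set for a confidence region. For a vehicle whose parameters are drawn once, slightly enlarged constraints can then be met for all time with probability $1-\epsilon$.

Section II presents the construction and its guarantees. Section III exhibits the systems that make the bounds sharp, and Section IV concludes. The longer proofs are in the appendices.

*Notation:* $|\cdot|$ is the Euclidean norm, $[a]_j$ is the $j$-th entry of $a$, and $\operatorname{co}$ is the convex hull. Bold letters denote sequences in time. Sums of sets are Minkowski sums, and $\Phi$ is the standard normal distribution function.

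## II. From Stochastic to Robust Design

Write $z_k=(x_k,u_k)\in\mathbb R^{n+m}$ for the state and input. From a given $x_0$, the system evolves as
$$x_{k+1}=f_k(z_k)+D_k(z_k)\,q_k,\qquad k=0,\dots,T-1, \tag{1}$$
with parameters $q_k\in\mathbb R^p$. We fix the law $\mu$ of a single parameter vector and assume nothing about dependence across time.

**Assumption 1 (Sub-Gaussian Uncertainty).** For all $\theta\in\mathbb R^p$, $\int e^{\langle\theta,q\rangle}d\mu(q)\le e^{|\theta|^2/2}$.

**Assumption 2 (Affine Dynamics).** The maps $f_k$ and $D_k$ are affine, and $\operatorname{rank}D_k(z)\le d$ for all $k$ and $z$, where $d\ge1$.

One may always take $d=\min(n,p)$. The model $x^+=Ax+Bu+B_ww$ of [1], with bounded random coefficients, has this form. It suffices to collect the centered entries of $(A,B,B_ww)$ in $q$ and to rescale them, using Hoeffding's lemma.

A *policy* $\pi$ is a sequence of maps $u_k=\pi_k(x_0,\dots,x_k)$. Its trajectory under $\mathbf q=(q_0,\dots,q_{T-1})$ is $\mathbf z^\pi(\mathbf q)=(z_0,\dots,z_T)$. The *design model* is (1) with $q_k=\kappa\xi_k$, where the $\xi_k$ are independent $N(0,I_p)$ vectors. A policy is *admissible* if it is Borel and $\mathbb E|\mathbf z^\pi(\kappa\boldsymbol\xi)|^2<\infty$.

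**Assumption 3 (Convex Performance).** The cost of a trajectory is $\phi(\mathbf z)^2$, where $\phi$ is convex and lower semicontinuous with values in $[0,\infty]$.

This includes positive semidefinite quadratic costs and squared fuel consumption. Closed convex constraints are included through the value $+\infty$. The two optimal costs are
$$J_S=\inf_{\pi\text{ admissible}}\mathbb E\,\phi\big(\mathbf z^\pi(\kappa\boldsymbol\xi)\big)^2,\qquad
J_R=\inf_{\mathbb G}\ \inf_\pi\ \sup_{\mathbf q\in\mathbb G^T}\phi\big(\mathbf z^\pi(\mathbf q)\big)^2,$$
where $\mathbb G$ ranges over convex Borel sets with $\mu(\mathbb G)\ge1-\epsilon$.

The *gap* $\Gamma=\Gamma(T,\kappa,d,\epsilon)$ is the supremum of $J_R/J_S$ over all problems that satisfy Assumptions 1–3 and have $0<J_S<\infty$, in any dimensions $n,m,p$. Throughout, $s=T/\kappa^2$.

### A. Averaged Trajectories

Fix an admissible policy $\pi$. We add fictitious design noise to the parameters and average the resulting closed-loop trajectory:
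$$\bar{\mathbf z}(\mathbf q)=\mathbb E\,\mathbf z^\pi(\mathbf q+\kappa\boldsymbol\xi). \tag{2}$$

This average can be expressed through the design trajectory $\mathbf z=\mathbf z^\pi(\kappa\boldsymbol\xi)$. Let $\Pi_k$ be the orthogonal projection onto the row space of $D_k(z_k)$. It has rank at most $d$ and is a Borel function of $\xi_0,\dots,\xi_{k-1}$. Define
$$a_k=\frac{\Pi_kq_k}{\kappa},\qquad Z_T(\mathbf q)=\exp\sum_{k=0}^{T-1}\Big(\langle a_k,\xi_k\rangle-\tfrac12|a_k|^2\Big).$$

Under the measure $Z_T\,d\mathbb P$, the vectors $\xi_k-a_k$ are independent standard Gaussians. Since $D_k(z_k)\Pi_k=D_k(z_k)$, the design trajectory satisfies
$$x_{k+1}=f_k(z_k)+D_k(z_k)\big(q_k+\kappa(\xi_k-a_k)\big).$$
Hence, for every nonnegative Borel function $h$,
$$\mathbb E\,h\big(\mathbf z^\pi(\mathbf q+\kappa\boldsymbol\xi)\big)=\mathbb E\big[h(\mathbf z)Z_T(\mathbf q)\big]. \tag{3}$$

The density $Z_T(\mathbf q)$ is continuous in $\mathbf q$ and locally bounded in $L^4$, so it is continuous in $L^2$. Thus $\bar{\mathbf z}(\mathbf q)=\mathbb E[\mathbf zZ_T(\mathbf q)]$ is finite and continuous.

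In (2), the $k$-th point of the trajectory depends only on $q_0,\dots,q_{k-1}$ and $\xi_0,\dots,\xi_{k-1}$. The vector $\xi_k$ is centered and independent of that point, and $f_k,D_k$ are affine. Therefore
$$\bar x_{k+1}=f_k(\bar z_k)+D_k(\bar z_k)\,q_k. \tag{4}$$
The average is thus a causal trajectory of the true system, with no added noise.

Call a compactly supported probability measure $\nu$ on $(\mathbb R^p)^T$ *$L$-dominated* if each of its $T$ marginals is at most $e^L\mu$. The next two lemmas are proved in Appendices A and B.

**Lemma 1 (Second Moment).** *Given $T,\kappa,d$ and $L\ge0$, let $M^*$ be the supremum of $\mathbb E\big(\int Z_T\,d\nu\big)^2$ over all systems and laws satisfying Assumptions 1–2, all admissible policies and all $L$-dominated $\nu$.*

1. *If $s\le1/24$, then $\ln M^*\le3sL+6s^2d$.*
2. *If $s\to0$, $sL\to\alpha<\infty$ and $s^2d\to\beta<\infty$, then $\limsup\ln M^*\le2\alpha+\beta/2$.*

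**Lemma 2 (Confidence Set).** *Let $\mathbb B\subseteq(\mathbb R^p)^T$ be open and let $\epsilon\in(0,1)$. If no $\ln(T/\epsilon)$-dominated measure is supported in $\mathbb B$, then there is a closed set $\mathbb G_0$ with $\mu(\mathbb G_0)\ge1-\epsilon$ and $\mathbb G_0^T\cap\mathbb B=\emptyset$.*

### B. Robust Controller Based on Averaging

Let $\phi_1,\dots,\phi_N$ satisfy Assumption 3, and put
$$J_i=\mathbb E\,\phi_i(\mathbf z)^2,\qquad L=\ln(NT/\epsilon),\qquad M=\exp(3sL+6s^2d). \tag{5}$$

**Averaging scheme**

OFFLINE STEP.

1. Form the sets $\mathbb B_i=\{\mathbf q:\phi_i(\bar{\mathbf z}(\mathbf q))^2>MJ_i\}$.
2. Apply Lemma 2 to each $\mathbb B_i$ with risk $\epsilon/N$. Let $\mathbb G_0$ be the intersection of the resulting sets, and let $\mathbb G=\operatorname{co}\mathbb G_0$.
3. For each $q\in\mathbb G$, fix a finitely supported law $\lambda_q$ on $\mathbb G_0$ with mean $q$. Define
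$$\hat{\mathbf z}(\mathbf q)=\int\bar{\mathbf z}\;d(\lambda_{q_0}\otimes\dots\otimes\lambda_{q_{T-1}}).$$

ONLINE IMPLEMENTATION. At time $k$:

1. Read $x_k$.
2. If $k\ge1$, select by a fixed rule some $\hat q_{k-1}\in\mathbb G$ that explains the last transition in (1). If there is none, select any point of $\mathbb G$.
3. Apply $u_k=\hat u_k(\hat q_0,\dots,\hat q_{k-1})$.

The parameters are never measured, and they need not be identifiable.

### C. Theoretical Guarantees

We begin with the guarantee for a given policy.

**Theorem 1 (Robust Performance).** *Let Assumptions 1–3 hold, let $s\le1/24$ and $\epsilon\in(0,1)$, and let $\pi$ be admissible. The scheme yields a convex Borel set $\mathbb G$ with $\mu(\mathbb G)\ge1-\epsilon$ and a policy $\hat\pi$ such that, in the notation of (5),*
$$\phi_i\big(\mathbf z^{\hat\pi}(\mathbf q)\big)^2\le MJ_i\qquad\text{for all }\mathbf q\in\mathbb G^T\text{ and }i=1,\dots,N.$$
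*If $\pi$ is affine, one may take $\hat\pi=\pi$.*

**Proof.** Each $\mathbb B_i$ is open, because $\phi_i\circ\bar{\mathbf z}$ is lower semicontinuous. If $J_i=\infty$, it is empty. Otherwise, let $\nu$ be $L$-dominated. Jensen's inequality, (3), the Cauchy–Schwarz inequality and Lemma 1 give
$$\int\phi_i(\bar{\mathbf z})\,d\nu\le\mathbb E\Big[\phi_i(\mathbf z)\int Z_T\,d\nu\Big]\le\sqrt{MJ_i}.$$
So $\nu$ is not supported in $\mathbb B_i$, and Lemma 2 applies. We obtain a closed set $\mathbb G_0$ with
$$\mu(\mathbb G_0)\ge1-\epsilon,\qquad \phi_i(\bar{\mathbf z}(\mathbf q))\le\sqrt{MJ_i}\quad\text{on }\mathbb G_0^T. \tag{6}$$
Its convex hull is $\sigma$-compact, hence Borel.

By convexity, $\hat{\mathbf z}$ satisfies the same bounds on $\mathbb G^T$. By the argument used for (4), it is causal and satisfies (1).

Suppose the true sequence lies in $\mathbb G^T$. Online step 2 then always finds an explanation, since the true parameter is one. By induction on $k$, the actual trajectory equals $\hat{\mathbf z}(\hat{\mathbf q})$ with $\hat{\mathbf q}\in\mathbb G^T$. This proves the bound.

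If $\pi$ is affine, then $\mathbf z^\pi$ is affine in each $q_k$ separately. Both averages leave it unchanged. $\square$

Closed convex constraints that hold almost surely in the design model, such as input saturation, are preserved exactly. To see this, let $\phi_i$ be zero on the constraint set and infinite elsewhere.

If each $q_k$ has law $\mu$, the conclusion holds with probability at least $1-T\epsilon$, whatever the dependence across time. For a constant parameter the probability is at least $1-\epsilon$.

**Corollary 1 (Fuel and Constraint Satisfaction).** *In the setting of Theorem 1, let $\psi_1,\dots,\psi_N$ be real convex functions of the trajectory, with means $e_i$ and finite standard deviations $\sigma_i$ in the design model. Then $\mathbb G$ and $\hat\pi$ can be chosen so that*
$$\psi_i\big(\mathbf z^{\hat\pi}(\mathbf q)\big)\le e_i+\sqrt{M-1}\,\sigma_i\qquad\text{for all }\mathbf q\in\mathbb G^T.$$

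**Proof.** Apply Theorem 1 to $\phi_i=\max(\psi_i-t_i,0)$ with $t_i=e_i-\sigma_i/\sqrt{M-1}$. Then $J_i\le M\sigma_i^2/(M-1)$, and $t_i+\sqrt{MJ_i}\le e_i+\sqrt{M-1}\,\sigma_i$. $\square$

For $\psi=\sum_k\|u_k\|_1$, this bounds the worst-case fuel by the mean design fuel plus $\sqrt{M-1}$ standard deviations. A chance constraint of level $\epsilon_c$ is often imposed in the Cantelli form $e+\sqrt{1/\epsilon_c-1}\,\sigma\le0$. It becomes a hard constraint on $\mathbb G^T$ as soon as $M\le1/\epsilon_c$.

The main result shows that the estimate of Theorem 1 has the right form, and it identifies the limiting constants.

**Theorem 2 (Size of the Gap).** *Let $T\ge2$, $0<\epsilon\le1/4$ and $L=\ln(T/\epsilon)$.*

1. *If $s\le1/24$, then*
$$\frac{sL+s^2d}{28}\le\ln\Gamma\le3sL+6s^2d.$$
2. *The condition $\kappa^2\ge12\,T(L+\sqrt d)$ implies $\Gamma\le2$. Conversely, $\Gamma\le2$ implies $\kappa^2\ge T(L+\sqrt d)/15$, even if only quadratic costs are admitted.*
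3. *If $T\to\infty$, $sL\to\alpha<\infty$ and $s^2d\to\beta<\infty$, then*
$$\Gamma\to e^{2\alpha+\beta/2}.$$

**Proof.** The proof of Theorem 1 works with $M^*$ in place of $M$, so $\Gamma\le M^*$. Lemma 1 then gives all the upper bounds. In part 2 we use $L+\sqrt d\ge3$, so that $s\le1/36$ and $3sL+6s^2d\le\frac14+\frac1{24}<\ln2$. In part 3 we have $L\to\infty$, hence $s\to0$. The lower bounds are proved in Sections III-A and III-B. $\square$

The two kinds of uncertainty combined in [1] behave differently in this comparison.

**Proposition 1 (Additive Disturbances).** *Let Assumptions 2–3 hold, with each $D_k$ independent of $z$ and with $\mu=N(0,I_p)$. If $\kappa>T$, then $J_R\le e^{2LT^2/\kappa^2}J_S$, where $L=\ln(T/\epsilon)$, in all dimensions.*

**Proof.** Put $\rho=T/\kappa$ and change the averaging in (2) as follows. Pick one time $k$ uniformly at random. Use the parameter $Tq_k+\kappa\sqrt{1-\rho^2}\,\xi_k$ at that time, and $\kappa\xi_j$ at every other time $j$. The mean parameter at each time $j$ is $q_j$. As the $D_k$ are constant, the average is causal and satisfies (4).

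The new density relative to the design model is continuous in $\mathbf q$ and bounded, locally uniformly in $\mathbf q$. Its integral against an $L$-dominated $\nu$ is $T^{-1}\sum_k(U_\rho h_k)(\xi_k)$. Here $h_k\le e^L$ is the density of the $k$-th marginal with respect to $\mu$, and $U_\rho h(x)=\mathbb E\,h(\rho x+\sqrt{1-\rho^2}\,\xi)$.

Nelson's inequality [16] states that $\|U_\rho h\|_{L^2(\mu)}\le\|h\|_{L^{1+\rho^2}(\mu)}$. For $h=h_k$, the right side is at most $e^{L\rho^2}$. The proof of Theorem 1 now applies with $M=e^{2L\rho^2}$. $\square$

We turn to an infinite horizon and a time-invariant system $x^+=F(z,q)=f(z)+D(z)q$. Let $\mathbb Z\subset\mathbb R^{n+m}$ be a compact convex constraint set with the origin in its interior, and let $\phi_{\mathbb Z}$ be its gauge. Let $\mathbb X_0$ be a polytope of initial states with $N$ vertices. Suppose that the projection of $\mathbb Z$ onto the state space lies in $R\,\mathbb X_0$ for some $R\ge1$. In particular, $0\in\mathbb X_0$.

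**Assumption 4 (Stochastic Design with Margin).** For some $\gamma\in(0,1/2]$, consider the system $x_{k+1}=F(z_k,\kappa\xi_k)/(1-\gamma)$. From each vertex of $\mathbb X_0$, some Borel policy achieves $\mathbb E\,\phi_{\mathbb Z}(z_k)^2\le1$ for all $k\ge0$.

**Theorem 3 (Recursive Feasibility).** *Let Assumptions 1, 2 and 4 hold, with $\eta\in(0,1]$ and $\epsilon\in(0,1)$. Put $T=\lceil2\gamma^{-1}\ln(R/\gamma)\rceil$ and $L=\ln(NT^2/\epsilon)$, and suppose that*
$$\kappa^2\ge\max\Big\{24T,\ \frac{12L}{\eta\gamma},\ \sqrt{\frac{24Td}{\eta\gamma}}\Big\}. \tag{7}$$
*Then there are convex sets $\mathbb G$ and $\mathbb C\supseteq\mathbb X_0$, with $\mu(\mathbb G)\ge1-\epsilon$, such that every $x\in\mathbb C$ admits an input $u$ with*
$$(x,u)\in(1+\eta)\mathbb Z,\qquad F\big((x,u),q\big)\in\mathbb C\quad\text{for all }q\in\mathbb G. \tag{8}$$

Appendix C contains the proof. Condition (8) is a first-step constraint, and it remains feasible for as long as the parameters stay in $\mathbb G$. For fixed $\eta$, the requirement (7) is of order $\sqrt d/\gamma$ up to logarithms. Section III-C shows that this order is necessary.

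## III. Worst-Case Systems

The systems in Sections III-A to III-C have no input, so the lower bounds do not come from any restriction on the policy.

### A. Finite-Horizon Lower Bounds

*The dimension term.* Let $\mu$ be uniform on $\{\pm1\}^d$, and consider
$$v_{k+1}=v_k+q_k,\qquad y_{k+1}=y_k+\langle v_k,q_k\rangle,\qquad v_0=0,\quad y_0=0.$$
Then $y_T=\sum_{j<k}\langle q_j,q_k\rangle$. Every confidence set contains a sign vector, and holding the parameter at that value gives $y_T=d\binom T2$.

In the design model, $\mathbb E\,y_T^2=\kappa^4d\binom T2$. The choice $\phi=|y_T|$ therefore gives $\Gamma\ge s^2d/4$ for every $s$.

Next, let $s\le1$ and take $\phi^2=\exp(hy_T/\kappa^2)$ with $h=1/(2\kappa^2)$. In the design model, $y_T/\kappa^2$ is a sum of $d$ independent Gaussian quadratic forms, each with matrix $\frac12(\mathbf 1\mathbf 1^\top-I_T)$. Using $-\ln(1-t)\le t+t^2$ for $t\le1/2$, we find
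$$\ln J_S=-\frac d2\ln\big[(1-h(T-1))(1+h)^{T-1}\big]\le h^2d\binom T2.$$
On the other hand, $\ln J_R\ge2h^2d\binom T2$. Thus $\ln\Gamma\ge s^2d/16$.

*The confidence term.* Let $\mu=N(0,I_T)$, with coordinates indexed by $0,\dots,T-1$. Consider the scalar system
$$y_{k+1}=y_k+[q_k]_k,\qquad y_0=0.$$
For a confidence set $\mathbb G$, let $\ell_k=\sup_{q\in\mathbb G}[q]_k$, and let $\bar\ell$ be the mean of these numbers. Then $\sup_{\mathbb G^T}y_T=T\bar\ell$, and we may suppose that $\bar\ell$ is finite.

Log-concavity of $\Phi$ gives $\Phi(\bar\ell)^T\ge\prod_k\Phi(\ell_k)\ge1-\epsilon$. Hence $1-\Phi(\bar\ell)\le\frac43e^{-L}\le\frac16$, and in particular $\bar\ell>0$. Since $1-\Phi(t)\ge\frac14e^{-t^2}$ for $t\ge0$, and $L\ge\ln8$, we obtain
$$\bar\ell^{\,2}\ge L-\ln(16/3)\ge L/6.$$

The choice $\phi=|y_T|$ gives $\Gamma\ge sL/6$. The choice $\phi^2=\exp(\sqrt{L/6}\;y_T/\kappa^2)$ gives $J_R\ge e^{sL/6}$ and $J_S=e^{sL/12}$, so $\ln\Gamma\ge sL/12$.

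The two logarithmic bounds together prove part 1 of Theorem 2. If $\Gamma\le2$, the two quadratic costs give $sL\le12$ and $s\sqrt d\le2\sqrt2$. This proves part 2.

### B. Attaining the Limit

Write $q=(q',q'')$, where $q'$ is uniform on $\{\pm1\}^{d-1}$ and $q''\sim N(0,I_T)$ is independent of it. Define $\ell>0$ by $1-\Phi(\ell)=Le^{-L}$. Then $\ell^2/(2L)\to1$, so $s\ell^2\to2\alpha$.

Use one state for each $g\in\{\pm1\}^{d-1}$:
$$x^g_{k+1}=\Big(1+\frac{\langle g,q_k'\rangle+\ell\,[q_k'']_k}{\kappa^2}\Big)x_k^g,\qquad x_0^g=1.$$
Only $d$ parameters act at each time, so Assumption 2 holds. Let $y$ be the mean of $x_T^g$ over $g$, and take $\phi=|y|$.

Let $X$ be $s$ times a sum of $d-1$ independent uniform signs, and define
$$Y(j)=\mathbb E\Big[\Big(1+\frac{X+s\ell^2}{T}\Big)^{T-j}\Big(1+\frac XT\Big)^{j}\Big].$$
Expanding $y^2$ as an average over pairs $(g,g')$ gives $J_S=Y(0)$.

Now let $\mathbb G$ be a convex confidence set. For some sign vector $q'$, the section $\mathbb G'=\{q'':(q',q'')\in\mathbb G\}$ has Gaussian measure at least $1-\epsilon>1/2$. Being convex, it contains the origin.

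Let $j$ count the indices $k$ for which no point of $\mathbb G'$ has $k$-th coordinate equal to $\ell$. By convexity, each of these coordinates is below $\ell$ throughout $\mathbb G'$. Therefore
$$1-\epsilon\le\Phi(\ell)^j\le e^{-jL\epsilon/T},\qquad\text{so}\qquad j\le\frac{4T}{3L}.$$
Keep $q'$ fixed. Choose $q_k''=0$ at these $j$ times, and $q_k''\in\mathbb G'$ with $[q_k'']_k=\ell$ at the others. This sequence lies in $\mathbb G^T$ and gives $y=Y(j)$.

For each real $\theta$, $\mathbb E\,e^{\theta X}=\cosh(\theta s)^{d-1}\to e^{\theta^2\beta/2}$. Thus $X$ converges in law to $N(0,\beta)$, and $e^{|X|}$ is bounded in $L^2$. The integrand of $Y(j)$ has absolute value at most $e^{|X|+s\ell^2}$. It converges to $e^{X+2\alpha}$, uniformly for bounded $X$ and $j\le4T/(3L)$.

Consequently $Y(j)\to e^{2\alpha+\beta/2}$ uniformly over these $j$. Hence $\liminf J_R/J_S\ge e^{2\alpha+\beta/2}$, which completes the proof of Theorem 2.

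This example has $2^{d-1}$ states. The bounds of Section III-A need at most $d+1$.

### C. Infinite Horizon

Put $\lambda=1-\gamma$, let $\mu$ be uniform on $\{\pm1\}^d$, and consider
$$v^+=\lambda^2v+q,\qquad y^+=\lambda^2y+\langle v,q\rangle.$$
Set $V^2=4\kappa^2d/\gamma$ and $W=4\kappa^2\sqrt d/\gamma$. In the model of Assumption 4,
$$\mathbb E|v^+|^2\le\lambda^2\,\mathbb E|v|^2+4\kappa^2d,\qquad \mathbb E(y^+)^2\le\lambda^2\,\mathbb Ey^2+4\kappa^2\,\mathbb E|v|^2.$$
These recursions preserve the bounds $\mathbb E|v|^2\le V^2$ and $\mathbb Ey^2\le W^2$.

Assumption 4 therefore holds with $\mathbb Z=\{|v|^2/V^2+y^2/W^2\le2\}$ and with $\mathbb X_0$ the cross-polytope with semiaxes $V,\dots,V,W$. Here $N=2(d+1)$ and $R=\sqrt{2(d+1)}$.

Under a constant sign vector, $y_k\to d/(1-\lambda^2)^2\ge d/(4\gamma^2)$. Conclusion (8) would force $|y_k|\le2\sqrt2\,W$. It thus requires $\kappa^2\ge\sqrt d/(46\gamma)$.

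### D. Necessity of the Ingredients

*The confidence set must depend on the system.* Let $\mu$ be uniform on $\{\pm1\}^p$. A set $\mathbb G$ fixed in advance contains some sign vector $g$. For $y^+=y+\langle g,q\rangle$, $y_0=0$ and $\phi=|y_T|$, the worst-case cost is at least $sp\,J_S$, although $d=1$.

*A nonlinear policy must in general be modified.* Let $\mu$ be uniform on $\{\pm1\}^d$. Take $v_1=q_0$ and $y_2=\langle u_1,q_1\rangle$, and let $u_1$ be the entrywise saturation of $v_1$ to $[-1,1]$. The design model gives $\mathbb E\,y_2^2\le\kappa^2d$, whereas a constant sign vector gives $y_2^2=d^2$. The unmodified policy thus needs $\kappa$ of order $d^{1/2}$.

*A chance constraint alone does not transfer.* Take $\mu=N(0,1)$, $x^+=(1+q/(2\kappa))x$ and $x_0=1$. By symmetry and Jensen's inequality,
$$\mathbb E\ln|1+\xi/2|\le\tfrac14\ln\mathbb E(1-\xi^2/4)^2<0.$$
In the design model, $\mathbb P\{|x_T|\le1/2\}\to1$ as $T\to\infty$, for every $\kappa$. Yet every convex set of measure above $1/2$ contains $q=0$, which gives $x_T=1$. This is the familiar stabilization by noise, and it explains why Corollary 1 uses moments.

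## IV. Conclusions

For linear systems with affine sub-Gaussian uncertainty and costs satisfying Assumption 3, we have determined the largest gap between an inflated i.i.d. Gaussian design and the best robust design over a confidence set. For $s\le1/24$ its logarithm is known up to constants, and in the critical long-horizon regime its limit is $e^{2\alpha+\beta/2}$. An inflation of order $\sqrt T(d^{1/4}+\sqrt L)$, followed by averaging, removes the need for independence across time.

The comparison concerns optimal controllers. It does not bound the further loss caused by a particular tube parametrization or by protecting the whole support, so it does not predict the fuel ratio measured in [1]. Two problems remain open: computing $\mathbb G$ and the averaged policy efficiently, and finding the sharp dependence on $T$ of a dimension-free bound for additive disturbances.

## Appendix A. Proof of Lemma 1

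We first bound crudely how much the trajectory reveals about the parameters. We then show that the second moment grows only through that information.

For real $t\in[0,T]$, put $\sigma=t/\kappa^2$ and $\tau_j=\min\{1,\max(t-j,0)\}$, so that $\sum_j\tau_j=t$. Define
$$W_t=\sum_j\sqrt{\tau_j}\,\langle a_j,\xi_j\rangle,\qquad Q_t=\sum_j\tau_j|a_j|^2,\qquad Z_t=e^{W_t-Q_t/2},$$
$$\bar Z_t=\int Z_t\,d\nu,\qquad S_r(t)=\mathbb E\int Z_t^r\,d\nu,\qquad M_r(t)=\mathbb E\,\bar Z_t^{\,r}.$$
The $a_j$ are bounded, because $\nu$ has compact support. All moments are therefore finite, and the differentiations below are justified. Successive conditioning gives $\mathbb E\,e^{hW_t-h^2Q_t/2}=1$ for every real $h$. In particular, $M_r\ge1$ for $r\ge1$.

**Step 1: Moments before mixing.** Let $r,b>1$ and $0<\delta<1/2$. Put $c=r(br-1)/2$ and $b'=b/(b-1)$. We claim that
$$b'cs\le\delta\quad\Longrightarrow\quad\ln S_r(t)\le c\,\sigma\Big(\frac L\delta+\frac d{1-2\delta}\Big). \tag{9}$$

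Let $\Pi$ be an orthogonal projection of rank at most $d$, and let $g\sim N(0,I_p)$. Assumption 1 gives
$$\int e^{\delta|\Pi q|^2}d\mu=\mathbb E\int e^{\sqrt{2\delta}\langle\Pi g,q\rangle}d\mu\le(1-2\delta)^{-d/2}\le e^{\delta d/(1-2\delta)}.$$

Write $Z_t^r=e^{rW_t-br^2Q_t/2}\,e^{cQ_t}$. The $b$-th power of the first factor has mean one. Hölder's inequality thus yields $S_r\le(\mathbb E\int e^{b'cQ_t}d\nu)^{1/b'}$.

For fixed $\boldsymbol\xi$, the projections $\Pi_j$ do not depend on $\mathbf q$. For $t>0$, two applications of Jensen's inequality and the domination of the marginals give
$$\int e^{b'cQ_t}d\nu\le\sum_j\frac{\tau_j}t\int e^{b'c\sigma|\Pi_jq_j|^2}d\nu\le\Big(e^{L+\delta d/(1-2\delta)}\Big)^{b'c\sigma/\delta}.$$
This proves (9).

**Step 2: Growth of the mixed moments.** Define the posterior and its relative entropy by
$$d\nu_t=\frac{Z_t}{\bar Z_t}\,d\nu,\qquad H_t=\int\ln\frac{Z_t}{\bar Z_t}\,d\nu_t.$$
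For $t=k+\tau$ with $0<\tau<1$, put $\bar q_t=\int q_k\,d\nu_t$. Apply the entropy inequality $\int h\,d\nu_t\le H_t+\ln\int e^hd\nu$ to $h=\langle\bar q_t,q_k\rangle$. This gives $|\bar q_t|^2\le H_t+L+|\bar q_t|^2/2$, that is,
$$|\bar q_t|^2\le2(L+H_t). \tag{10}$$

For $r\in\{2,3\}$, expand $\bar Z_t^{\,r}$ over $r$ independent copies $\mathbf q^1,\dots,\mathbf q^r$ and integrate out $\xi_k$:
$$M_r(k+\tau)=\mathbb E\int\prod_{i=1}^rZ_k(\mathbf q^i)\,\exp\Big(\tau\sum_{i<j}\langle a_k^i,a_k^j\rangle\Big)\,d\nu^{\otimes r}.$$
Differentiating in $\tau$ and undoing the integration gives
$$M_r'(t)=\binom r2\frac1{\kappa^2}\,\mathbb E\big[\bar Z_t^{\,r}\,|\Pi_k\bar q_t|^2\big].$$
The function $M_r$ is thus continuous and nondecreasing on $[0,T]$, with $M_r(0)=1$.

Let $\mathbb E_r$ denote expectation under the density $\bar Z_t^{\,r}/M_r(t)$. By (10),
$$\frac{d}{d\sigma}\ln M_r\le r(r-1)\big(L+\mathbb E_rH_t\big). \tag{11}$$

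**Step 3: The finite bound.** For every real $r>1$, Jensen's inequality gives
$$H_t\le\frac1{r-1}\ln\frac{\int Z_t^r\,d\nu}{\bar Z_t^{\,r}}. \tag{12}$$
A second application gives $(r-1)\,\mathbb E_rH_t\le\ln(S_r/M_r)\le\ln S_r$.

Use (9) with $b=2$ and $\delta=1/4$, and integrate (11) over $0\le\sigma\le s$. For $r=2$ and $s\le1/24$,
$$\ln M_2(T)\le2sL+3s^2(4L+2d)\le3sL+6s^2d.$$
This is part 1 of the lemma. For $r=3$ and $s\le1/60$, the same calculation gives
$$\ln M_3(T)\le6sL+\tfrac{45}4s^2(4L+2d). \tag{13}$$

**Step 4: The limiting constants.** Fix $\theta\in(0,1/2)$. With $r=1+\theta$, inequality (12) reads
$$\theta H_t\le\ln\frac{\int Z_t^{1+\theta}d\nu}{\bar Z_t^{\,2}}+(1-\theta)\ln\bar Z_t.$$
Apply Jensen's inequality under $\mathbb E_2$ to each term:
$$\theta\,\mathbb E_2H_t\le\ln\frac{S_{1+\theta}(t)}{M_2(t)}+(1-\theta)\ln\frac{M_3(t)}{M_2(t)}\le\ln S_{1+\theta}(t)+\ln M_3(T).$$

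For small $s$, (9) applies with $b=1+\theta^2$ and $\delta=\theta$. Put $c_\theta=(1+\theta)(1+\theta+\theta^2)/2$. Integrating (11) gives
$$\ln M_2(T)\le2sL+c_\theta s^2\Big(\frac L\theta+\frac d{1-2\theta}\Big)+\frac{2s}\theta\ln M_3(T).$$

In the stated regime, $s^2L\to0$ and the right side of (13) stays bounded. All estimates are uniform over systems, policies and measures $\nu$. Hence $\limsup\ln M^*\le2\alpha+c_\theta\beta/(1-2\theta)$. Letting $\theta\to0$ proves part 2. $\square$

## Appendix B. Proof of Lemma 2

Write $\mathbb B$ as a countable union of open boxes $O_{j,0}\times\dots\times O_{j,T-1}$, $j\ge1$. Keep one residual measure $\mu^k$ for each time $k$, initially equal to $\mu$.

At stage $j$, let $w_j=\min_k\mu^k(O_{j,k})$, and let $k(j)$ attain the minimum. If $w_j=0$, change nothing. If $w_j>0$, let $\rho_{j,k}$ be $\mu^k$ conditioned on $O_{j,k}$, and replace each $\mu^k$ by the nonnegative measure $\mu^k-w_j\rho_{j,k}$. In both cases, $\mu^{k(j)}(O_{j,k(j)})=0$ from this stage on.

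Define
$$\omega=\sum_{j:\,w_j>0}w_j\,\rho_{j,0}\otimes\dots\otimes\rho_{j,T-1}.$$
This measure is concentrated on $\mathbb B$. Its $k$-th marginal $\omega_k$ equals $\mu$ minus the limiting residual measure, so $\omega_k\le\mu$.

The total mass of $\omega$ is at most $\epsilon/T$. Otherwise some compact subset of $\mathbb B$ would have mass at least $\epsilon/T$. Conditioning $\omega$ on that subset would give a $\ln(T/\epsilon)$-dominated measure supported in $\mathbb B$.

Let $U_k$ be the union of the sets $O_{j,k}$ with $k(j)=k$. The $k$-th limiting residual measure vanishes on $U_k$, so $\mu(U_k)=\omega_k(U_k)\le\epsilon/T$. Every $\mathbf q\in\mathbb B$ has $q_k\in U_k$ for some $k$. The complement $\mathbb G_0$ of $\bigcup_kU_k$ therefore has the required properties. $\square$

## Appendix C. Proof of Theorem 3

Put $\lambda=1-\gamma$ and $c=1+\eta\gamma/2$. Then $\lambda c\le1-\gamma/2$, and the choice of $T$ gives $(\lambda c)^TR\le\gamma$.

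For each vertex $v$ of $\mathbb X_0$, let $\bar{\mathbf z}^v$ be the averaged trajectory of the system $F/\lambda$ under the policy of Assumption 4. This policy is admissible because $\mathbb Z$ is compact.

For each $v$ and each $j\in\{1,\dots,T\}$, apply (6) to the function $\phi_{\mathbb Z}(z_j)$, with horizon $j$ and risk $\epsilon/(NT)$. By (7), $j/\kappa^2\le1/24$ and
$$\frac{3jL}{\kappa^2}+\frac{6j^2d}{\kappa^4}\le\frac{j\eta\gamma}2.$$
Intersecting the $NT$ resulting sets gives a closed set $\mathbb G_0$ with $\mu(\mathbb G_0)\ge1-\epsilon$ and
$$\phi_{\mathbb Z}\big(\bar z_j^v(\mathbf q)\big)\le e^{j\eta\gamma/4}\le c^j\qquad\text{for all }\mathbf q\in\mathbb G_0^j.$$
For $j=0$ this bound holds directly by Assumption 4. Define
$$\mathbb G=\operatorname{co}\mathbb G_0,\qquad \mathbb K_j=\operatorname{co}\{\bar x_j^v(\mathbf q):v\text{ a vertex},\ \mathbf q\in\mathbb G_0^j\}.$$
Then $\mathbb K_0=\mathbb X_0$ and $\mathbb K_T\subseteq c^TR\,\mathbb X_0$.

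The map $F$ is affine in $z$ and in $q$ separately. By (4), every $x^j\in\mathbb K_j$ with $j<T$ therefore admits an input $u^j$ such that
$$\phi_{\mathbb Z}(x^j,u^j)\le c^j,\qquad F\big((x^j,u^j),q\big)\in\lambda\mathbb K_{j+1}\quad\text{for all }q\in\mathbb G. \tag{14}$$

Let $\Lambda$ be the convex set of probability vectors $(w_0,\dots,w_{T-1})$ with $\sum_{i\ge j}w_i\le\lambda^j$ for all $j$. Set
$$\mathbb C=\bigcup_{w\in\Lambda}\ \sum_{j=0}^{T-1}w_j\mathbb K_j.$$
This set is convex and contains $\mathbb X_0$.

Given $x=\sum_jw_jx^j\in\mathbb C$, take $u=\sum_jw_ju^j$. Summation by parts gives
$$\phi_{\mathbb Z}(x,u)\le\sum_jw_jc^j\le1+(c-1)\sum_{j\ge1}c^{j-1}\lambda^j\le1+\frac{c-1}{1-\lambda c}\le1+\eta.$$

By (14), for every $q\in\mathbb G$ the successor state lies in $\sum_j\lambda w_j\mathbb K_{j+1}$. Define $w'_{j+1}=\lambda w_j$ for $j\le T-2$, and $w_0'=\gamma+\lambda w_{T-1}$. Then $w'\in\Lambda$. Since $0\in\mathbb X_0$, the last summand satisfies
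$$\lambda w_{T-1}\mathbb K_T\subseteq(\lambda c)^TR\,\mathbb X_0\subseteq\gamma\mathbb X_0\subseteq w_0'\mathbb K_0.$$
The successor thus belongs to $\sum_jw_j'\mathbb K_j\subseteq\mathbb C$. $\square$
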